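\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\renewcommand{\labelitemi}{$\diamond$}

\title{A Sharp Threshold for the Lagrangian Relaxation\\ of Nonnegative Matrix Underapproximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative Matrix Underapproximation (NMU) looks for the best low-rank nonnegative factorization lying entrywise below a data matrix. It is usually attacked through its Lagrangian dual. We ask what the value of this dual guarantees about NMU itself.

The answer is governed by the number $\theta_r=\max(1/4,\,1-1/r)$. If the rank-$r$ dual predicts that a fraction $\theta_r+\varepsilon$ of the squared norm can be explained, then a true underapproximation explains a positive fraction depending only on $r$ and $\varepsilon$. This is false at $\theta_r$. For a fixed prediction below $\theta_r$, the smallest true fraction over $n\times n$ matrices is $\exp(-(\log n)^{1/2+o(1)})$.

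We also compare the errors. At rank one, the optimal squared error is at most twice the dual value. At every higher rank the ratio is unbounded, but the optimal relative squared error is at most a multiple of the square root of the dual one. The square root is best possible for all $r\ge3$.
\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization approximates a nonzero matrix $M\in\R_+^{m\times n}$ by an element of the closed cone
\[
\X_r=\{VW \;|\; V\in\R_+^{m\times r},\ W\in\R_+^{r\times n}\},
\]
that is, by a sum of $r$ nonnegative matrices of rank at most one. To obtain sparse factors and to extract them one at a time, Gillis and Glineur~\cite{GG} added the requirement that the approximation stay below the data. The resulting problem is Nonnegative Matrix Underapproximation\footnote{Inequalities between matrices are entrywise. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\ip{\cdot}{\cdot}$ for its inner product, $\|\cdot\|_2$ for the largest singular value and $\|\cdot\|_*$ for the sum of the singular values. Also, $x_+=\max(x,0)$.}:
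\begin{equation}
p_r(M)=\min_{X\in\X_r}\|M-X\|^2\quad\text{such that}\quad X\le M. \tag{NMU}
\end{equation}
They proved it NP-hard for every fixed rank and based their algorithm on its Lagrangian dual,
\begin{equation}
d_r(M)=\sup_{\Lambda\ge0}\ \min_{X\in\X_r}\ \|M-X\|^2+2\ip{\Lambda}{X-M}. \tag{D}\label{D}
\end{equation}
One always has $0\le d_r(M)\le p_r(M)\le\|M\|^2$. The hope is expressed in~\cite{GG} that the dual bound is tight, but the gap is not analyzed.

In this paper, we ask: \emph{when the dual predicts a good underapproximation, must one exist?} It is convenient to use the fraction of $\|M\|^2$ that is explained, and the fraction that is predicted:
\[
\rho_r(M)=1-\frac{p_r(M)}{\|M\|^2}\quad\le\quad\bar\rho_r(M)=1-\frac{d_r(M)}{\|M\|^2}.
\]
Our main result is that the answer changes abruptly at
\[
\theta_1=\frac14,\qquad \theta_r=1-\frac1r\quad(r\ge2).
\]
\begin{itemize}
\item If $\bar\rho_r(M)\ge\theta_r+\varepsilon$, then $\rho_r(M)\ge\rho_1(M)\ge c(r,\varepsilon)>0$, whatever the size of $M$ (Theorem~\ref{above}).
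\item There are matrices with $\bar\rho_r(M)\ge\theta_r$ and $\rho_r(M)$ arbitrarily small (Example~\ref{hamming}).
\item For fixed $0<\alpha<\theta_r$ and large $n$, the infimum of $\rho_r(M)$ over $n\times n$ matrices with $\bar\rho_r(M)\ge\alpha$ lies between $e^{-C\sqrt{\log n}}$ and $e^{-c\sqrt{\log n/\log\log n}}$ (Theorems~\ref{drc} and~\ref{gauss}).
\end{itemize}
When the predicted error is small, it is more informative to compare errors. We show that
\[
p_1(M)\le 2\,d_1(M),\qquad p_r(M)\le 25r^2\|M\|\sqrt{d_r(M)}
\]
(Theorems~\ref{two} and~\ref{root}). No linear bound holds for $r\ge2$, and the square root cannot be improved for $r\ge3$ (Theorem~\ref{small}).

Section~\ref{bound} interprets the dual, gives a first family with a large gap and reviews related work. Section~\ref{threshold} establishes the threshold, and Section~\ref{error} deals with the errors.

\section{The Lagrangian bound}\label{bound}

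\subsection{Underapproximation on average}

We will often use the following consequence of $\ip{Y}{Z}\ge\|Z\|^2$:
\begin{equation}\label{basic}
0\le Z\le Y\quad\Rightarrow\quad\|Y-Z\|^2\le\|Y\|^2-\|Z\|^2 .
\end{equation}
In particular, any $Z\in\X_1$ with $Z\le M$ shows that $\rho_1(M)\ge\|Z\|^2/\|M\|^2$.

Call \emph{mixture} a random element of $\X_r$ taking finitely many values. As usual in Lagrangian duality (see, e.g.,~\cite{LR}), the dual imposes the constraints only in expectation. We include the proof because strict feasibility fails when $M$ has zeros.

\begin{lemma}\label{mix}
The value $d_r(M)$ is the minimum of $\E\|M-X\|^2$ over all mixtures $X$ with $\E X\le M$, and this minimum is attained.
\end{lemma}
\begin{proof}
Consider the convex set of pairs $(Y,c)$ for which some mixture satisfies $\E X\le Y$ and $\E\|M-X\|^2\le c$. We show that it is closed. By Carath\'eodory's theorem, mixtures with $mn+2$ atoms suffice. Given a convergent sequence of pairs, pass to a subsequence along which the weights converge. The atoms whose weights have a positive limit are bounded, so we may assume that they converge too. The other atoms contribute nonnegatively to both expectations and can be discarded in the limit.

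The set is therefore the epigraph of a closed proper convex function $F$, and $F(M)$ is the minimum in the statement. An affine function $c-2\ip{\Lambda}{Y}$ lies below $F$ if and only if $\Lambda\ge0$ and $c\le\|M-X\|^2+2\ip{\Lambda}{X}$ for all $X\in\X_r$. Since $F$ is the supremum of its affine minorants, $F(M)=d_r(M)$.
\end{proof}

\begin{corollary}
If $M$ is binary, then $d_1(M)=p_1(M)$.
\end{corollary}
\begin{proof}
Every atom of an optimal mixture vanishes on the zeros of $M$. The indicator of its support is then feasible for (NMU), and is at least as close to $M$ as the atom.
\end{proof}

Thus the biclique instances used in~\cite{GG} to prove rank-one hardness have no gap at all.

\subsection{Matrices without large parts}

Small positive entries behave very differently from zeros, because a mixture may exceed them with small probability.

\begin{lemma}\label{noparts}
Let $X$ be a mixture of binary $n\times n$ matrices in $\X_r$. Let $M=\E X$, and let $\mu>0$ be the average entry of $M$. Suppose that $\delta,\eta\in(0,1]$ and that every submatrix of $M$ with more than $\eta n^2$ entries has an entry at most $\delta$. Then
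\[
\bar\rho_r(M)\ge\mu\qquad\text{and}\qquad \rho_R(M)\le\frac{2R}{\mu^2}\Big(\delta+\eta\log\frac e\eta\Big)\quad\text{for all } R\ge1 .
\]
\end{lemma}
\begin{proof}
We have $\E\|X\|^2=\mu n^2$, and $t=\|M\|^2/(\mu n^2)$ belongs to $[\mu,1]$. The mixture $tX$ satisfies $\E(tX)\le M$ and $\E\|M-tX\|^2=(1-t)\|M\|^2$. Lemma~\ref{mix} gives the first claim.

Let $vw^T\le M$ with $v,w\ge0$, and order the rows and columns so that $v$ and $w$ are nonincreasing. If $v_iw_j>\delta$, all entries of the leading $i\times j$ submatrix of $M$ exceed $\delta$, so $ij\le\eta n^2$. The region $\{(x,y)\in[0,1]^2\,|\,xy\le\eta\}$ has area $\eta\log(e/\eta)$, which bounds the proportion of such pairs $(i,j)$. As the entries of $M$ are at most one,
\[
\ip{M}{vw^T}\le n^2\big(\delta+\eta\log(e/\eta)\big).
\]
A feasible $Z\in\X_R$ is a sum of $R$ such matrices. Conclude with $\|M\|^2-\|M-Z\|^2\le2\ip MZ$ and $\|M\|^2\ge\mu^2n^2$.
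\end{proof}

Our mixtures come from colorings. Let $q=\max(r,2)$, and let
\[
\mathcal C=\{(1,2)\}\ \text{ if } r=1,\qquad \mathcal C=\{(k,l)\;|\;1\le k,l\le r,\ k\ne l\}\ \text{ if } r\ge2,
\]
so that $|\mathcal C|/q^2=\theta_r$. Suppose that some elements of a finite set are given colors in $\{1,\dots,q\}$. The \emph{matrix of the coloring} has $X_{xy}=1$ if $x$ and $y$ are colored and their pair of colors is in $\mathcal C$, and $X_{xy}=0$ otherwise. It has at most $r$ distinct nonzero rows, so it belongs to $\X_r$.

\begin{example}[Hamming distances]\label{hamming}
Consider the $n=q^h$ words of length $h$ over $\{1,\dots,q\}$. Choose a position uniformly at random and color each word by its letter in that position. Let $M$ be the expected matrix of this coloring. Then $\mu=\theta_r$, and $M_{xy}$ is at most the Hamming distance between $x$ and $y$ divided by $h$, with equality when $r\ge2$.

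By the bounded differences inequality~\cite{McD}, a $1$-Lipschitz function of a random word deviates from its mean by $s$ or more, in a given direction, with probability at most $e^{-2s^2/h}$. Let $\mathcal I,\mathcal J$ be sets of words at distance at least $\ell$, and let $a$ be the mean distance of a word to $\mathcal I$. Then
\[
|\mathcal I||\mathcal J|/n^2\le e^{-2a^2/h}\,e^{-2(\ell-a)_+^2/h}\le e^{-\ell^2/h}.
\]
With $\ell=h^{3/4}$, Lemma~\ref{noparts} applies with $\delta=h^{-1/4}$ and $\eta=e^{-\sqrt h}$. Hence $\bar\rho_r(M)\ge\theta_r$, whereas $\rho_R(M)\to0$ as $h\to\infty$, for every fixed $R$.
\end{example}

\subsection{Related work}

The Lagrangian approach of~\cite{GG} was developed further by Gillis and Plemmons~\cite{GP} and by Casalino and Gillis~\cite{CG}, with applications to imaging. We know of no earlier bound on the size of its duality gap.

Fawzi and Parrilo used both nonnegative rank-one decompositions of small norm~\cite{FP1} and the set of rank-one underapproximations~\cite{FP2} to bound the nonnegative rank from below. These are close to the two objects compared here.

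The closest ideas come from extremal graph theory. Dependent random choice~\cite{FS} finds, in any dense graph on $n$ vertices, a set of $n^{1-o(1)}$ vertices in which every pair has $n^{1-o(1)}$ common neighbors. Kostochka and Sudakov~\cite{KS} used isoperimetry on the cube to show that the two quantities cannot both be made linear at density $1/2$. Im, Jiang, Liu and Tran~\cite{IJLT} extended this to tuples and other densities. Example~\ref{hamming} uses the same mechanism. Theorem~\ref{drc} is a weighted form of dependent random choice. Theorem~\ref{gauss} follows the idea of the Bollob\'as--Erd\H os construction~\cite{BE}, whose quantitative analysis by Fox, Loh and Zhao~\cite{FLZ} produces the same scale $\sqrt{\log n/\log\log n}$.

In~\cite{KS,IJLT}, the critical density is explained by the pigeonhole principle. Here the data and the factors are arbitrary nonnegative real matrices, and there is no density to count with. Our main task is to prove that no such instance does better than the colorings above.

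\section{The threshold}\label{threshold}

\subsection{Above the threshold}

Assuming that $M$ has no large rank-one underapproximation, we construct multipliers $\Lambda$ which prove that $\bar\rho_r(M)$ is not much larger than $\theta_r$. The building blocks are fractional matchings between rows and columns, supported on small entries of $M$.

\begin{lemma}\label{flow}
Let $\|M\|=1$ and $\rho_1(M)<\delta^3$, where $0<\delta<1$. For all unit vectors $a\in\R^m_+$ and $b\in\R^n_+$, there is a matrix $\Pi\ge0$, vanishing outside the support of $ab^T$, such that $\|\Pi\|_2\le1$, $\ip{\Pi}{M}\le\delta$ and
\[
\Pi=ab^T+(I-aa^T)\Pi(I-bb^T)+E,\qquad\|E\|\le2\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Restrict the indices to the supports of $a$ and $b$, and call $(i,j)$ \emph{small} if $M_{ij}\le\delta a_ib_j$. Among the nonnegative matrices supported on small pairs, with row sums at most $a_i^2$ and column sums at most $b_j^2$, let $\pi$ have the largest total mass. By the max-flow min-cut theorem, this mass equals
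\[
2-\|a_{\mathcal I}\|^2-\|b_{\mathcal J}\|^2\ \ge\ 1-\|a_{\mathcal I}\|^2\|b_{\mathcal J}\|^2
\]
for some rectangle $\mathcal I\times\mathcal J$ containing no small pair. Here $a_{\mathcal I}$ and $b_{\mathcal J}$ are the restrictions of $a$ and $b$, extended by zeros. Since $\delta a_{\mathcal I}b_{\mathcal J}^T\le M$, inequality~\eqref{basic} gives $\|a_{\mathcal I}\|^2\|b_{\mathcal J}\|^2<\delta$. So the mass of $\pi$ lies in $[1-\delta,1]$.

Set $\Pi_{ij}=\pi_{ij}/(a_ib_j)$. Then $\ip\Pi M\le\delta$ and $a^T\Pi b\ge1-\delta$. By Cauchy--Schwarz,
\[
|x^T\Pi y|^2\le\sum_{i,j}\pi_{ij}\frac{x_i^2}{a_i^2}\ \sum_{i,j}\pi_{ij}\frac{y_j^2}{b_j^2}\le\|x\|^2\|y\|^2 ,
\]
so $\|\Pi\|_2\le1$. It follows that $\|\Pi b-a\|^2\le2\delta$ and $\|\Pi^Ta-b\|^2\le2\delta$. Finally,
\[
E=(\Pi b-a)b^T+a(\Pi^Ta-b)^T(I-bb^T)
\]
is a sum of two matrices orthogonal to each other, each of squared norm at most $2\delta$.
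\end{proof}

Only boundedly many pairs $(a,b)$ will be needed, thanks to a weighted variant of the weak regularity lemma of Frieze and Kannan~\cite{FK}.

\begin{lemma}\label{types}
Let $\|M\|=1$, $0<\eta<1$ and $N=(12/\eta)^{16/\eta^2}$. There are nonnegative matrices $A$ and $B$, each with orthonormal columns and at most $N$ of them, such that the projections $P=AA^T$ and $Q=BB^T$ satisfy $\|M-PMQ\|_2\le\eta$.
\end{lemma}
\begin{proof}
Let $M'$ be the part of the singular value decomposition of $M$ with singular values above $\eta/4$. If $M'=0$, any coordinate vector can serve as $A$ below. Otherwise, the row space of $M'$ has dimension at most $16/\eta^2$, so its unit sphere has an $\eta/4$-net of at most $N$ points. Replace each nonzero row of $M'$ by its norm times a net point nearest to its direction. This gives a matrix $M''$ with $\|M'-M''\|\le\eta/4$.

Group the nonzero rows according to their net point. For each group, form the vector of row norms, set it to zero outside the group and normalize it. Take these vectors as the columns of $A$. Then $PM''=M''$, so
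\[
\|(I-P)M\|_2\le\|M-M''\|_2\le\eta/2.
\]
Construct $B$ from $M^T$ in the same way, and use $M-PMQ=(I-P)M+PM(I-Q)$.
\end{proof}

The next lemma is the source of the value $\theta_r$.

\begin{lemma}\label{schur}
Let $X$ have rank at most $r$, let $P,Q$ be orthogonal projections, and put $K=PXQ$ and $H=(I-P)X(I-Q)$. For every $\zeta\ge0$,
\[
\|K\|^2\le\|K\|_2\|H\|_*+\zeta\quad\Rightarrow\quad\|K\|^2\le\theta_r\|X\|^2+\zeta .
\]
\end{lemma}
\begin{proof}
We may assume $\sigma=\|K\|_2>0$. Let $a,b$ be corresponding unit singular vectors of $K$, and put $u=(I-P)Xb$ and $v=(I-Q)X^Ta$. Splitting $X$ into four orthogonal blocks gives
\begin{equation}\label{blocks}
\|u\|^2+\|v\|^2+\|H\|^2\le\|X\|^2-\|K\|^2 .
\end{equation}
The matrix
\[
\begin{pmatrix}\sigma&v^T\\u&H\end{pmatrix}=\begin{pmatrix}a^T\\I-P\end{pmatrix}X\begin{pmatrix}b&I-Q\end{pmatrix}
\]
has rank at most $r$, so its Schur complement $H-uv^T/\sigma$ has rank at most $r-1$.

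If $r=1$, then $\|H\|_*=\|H\|=\|u\|\|v\|/\sigma$, and the claim follows from
\[
4\sigma\|H\|_*\le(\sigma+\|H\|)^2=\sigma^2+2\|u\|\|v\|+\|H\|^2\le\|X\|^2 .
\]
If $r\ge2$, the $r$th singular value of $H$ is at most $\|u\|\|v\|/\sigma$ and the later ones vanish. Hence, by~\eqref{blocks},
\begin{align*}
2\sigma\|H\|_*&\le2\|u\|\|v\|+2\sigma\sqrt{r-1}\,\|H\|\\
&\le\sigma^2+(r-1)\big(\|u\|^2+\|v\|^2+\|H\|^2\big)\\
&\le\|K\|^2+(r-1)\big(\|X\|^2-\|K\|^2\big).
\end{align*}
The hypothesis now gives $r\|K\|^2\le(r-1)\|X\|^2+2\zeta$.
\end{proof}

\begin{theorem}\label{above}
For every $r\ge1$ and $0<\varepsilon<1$, there is $c(r,\varepsilon)>0$ such that, for every nonzero nonnegative matrix $M$,
\[
\bar\rho_r(M)\ge\theta_r+\varepsilon\quad\Rightarrow\quad\rho_1(M)\ge c(r,\varepsilon).
\]
One can take $c(r,\varepsilon)=\exp(-O(r\varepsilon^{-2}\log(2r/\varepsilon)))$.
\end{theorem}
\begin{proof}
Normalize $\|M\|=1$. Let $\eta=\varepsilon/(8\sqrt r)$ and take $N,A,B,P,Q$ from Lemma~\ref{types}. Put $\zeta=\varepsilon^2/64$, and define $\delta$ by $10N^2\sqrt\delta=\zeta$. We assume $\rho_1(M)<\delta^3$ and show that $\bar\rho_r(M)<\theta_r+\varepsilon$. This proves the theorem with $c=\delta^3$.

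Let $a_k$ and $b_l$ be the columns of $A$ and $B$. Being nonnegative and orthogonal, the $a_k$ have disjoint supports $\mathcal I_k$, and the $b_l$ have disjoint supports $\mathcal J_l$. Lemma~\ref{flow} applied to $(a_k,b_l)$ gives a matrix $\Pi^{kl}$ supported on $\mathcal I_k\times\mathcal J_l$. On this block $P$ and $Q$ act as $a_ka_k^T$ and $b_lb_l^T$, so
\begin{equation}\label{split}
\Pi^{kl}=a_kb_l^T+(I-P)\Pi^{kl}(I-Q)+E^{kl},\qquad\|E^{kl}\|\le2\sqrt\delta .
\end{equation}
Choose the multipliers
\[
\Lambda=\frac1{\sqrt\delta}\sum_{k,l}\Pi^{kl}.
\]
They satisfy $2\ip\Lambda M\le2N^2\sqrt\delta<\varepsilon/4$. By~\eqref{D}, it is enough to prove that
\begin{equation}\label{goal}
\|M-X\|^2+2\ip\Lambda X\ge1-\theta_r-\tfrac34\varepsilon\qquad\text{for all }X\in\X_r .
\end{equation}
This is clear if $\|X\|>2$ or $\ip\Lambda X>1$, so assume that neither holds.

Let $K$ and $H$ be as in Lemma~\ref{schur}, and let $C=A^TXB$. Then $0\le C_{kl}\le2$, and $K=ACB^T$ has the same nonzero singular values as $C$. Consider
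\[
\Pi=\sum_{k,l}C_{kl}\Pi^{kl}.
\]
Since $X\ge0$, we have $\ip\Pi X\le2\sqrt\delta\,\ip\Lambda X\le2\sqrt\delta$. Moreover $\|\Pi\|_2\le\|K\|_2$, because
\[
|x^T\Pi y|\le\sum_{k,l}C_{kl}\|x_{\mathcal I_k}\|\|y_{\mathcal J_l}\|\le\|C\|_2\|x\|\|y\| .
\]
Take the inner product of~\eqref{split} with $C_{kl}X$ and sum over $k,l$. This gives
\begin{align*}
\|K\|^2&=\ip\Pi X-\ip\Pi H-\sum_{k,l}C_{kl}\ip{E^{kl}}{X}\\
&\le2\sqrt\delta+\|K\|_2\|H\|_*+8N^2\sqrt\delta\ \le\ \|K\|_2\|H\|_*+\zeta .
\end{align*}
Lemma~\ref{schur} yields $\|K\|\le\sqrt{\theta_r}\|X\|+\varepsilon/8$. As $\|X\|_*\le2\sqrt r$,
\[
\ip MX=\ip MK+\ip{M-PMQ}{X}\le\|K\|+2\eta\sqrt r\le\sqrt{\theta_r}\|X\|+\tfrac38\varepsilon .
\]
Therefore $\|M-X\|^2\ge1-2\sqrt{\theta_r}\|X\|+\|X\|^2-\frac34\varepsilon$, which implies~\eqref{goal}.
\end{proof}

By Example~\ref{hamming}, the theorem fails for $\varepsilon=0$, even with $\rho_r$ in place of $\rho_1$.

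\subsection{Below the threshold}

A smaller prediction still guarantees an underapproximation, of a quality that decays slowly with the size of $M$. It is obtained by taking the entrywise minimum of several factors sampled from the mixture.

\begin{theorem}\label{drc}
For every $r\ge1$ and $0<\alpha\le1$, there is a constant $C$ such that every nonzero $M\in\R_+^{m\times n}$ with $\bar\rho_r(M)\ge\alpha$ satisfies
\[
\rho_1(M)\ge\exp\big(-C\sqrt{\log(2mn)}\big).
\]
\end{theorem}
\begin{proof}
Normalize $\|M\|=1$ and let $X$ be an optimal mixture. The quantity $1-\|M-X\|^2$ is at most one and has mean at least $\alpha$. So it is at least $\alpha/2$ with probability at least $\alpha/2$. On this event, $\|X\|\le2$ and $\ip MX\ge\alpha/4$. One of the rank-one terms $vw^T$ of $X$ then has $\ip{M}{vw^T}\ge\beta:=\alpha/(4r)$. Conditioning on the event and balancing the two norms, we obtain random nonnegative vectors with
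\[
\|v\|^2=\|w\|^2\le2,\qquad\E\,vw^T\le\frac2\alpha M,\qquad\|\E\,vw^T\|\ge\beta .
\]
Take $k\ge1$ independent copies of the pair $(v,w)$. Let $\hat v$ and $\hat w$ be the entrywise minima of the copies of $v$ and of $w$, and put $\mu_k=\E\|\hat v\|^2\|\hat w\|^2$. Then
\[
\mu_k=\sum_{i,j}\int_0^\infty\!\!\int_0^\infty\Pr(v_i^2>x,\ w_j^2>y)^k\,dx\,dy,
\]
so the sequence $(\mu_k)$ is log-convex. Clearly $\mu_1\le4$. For two copies $(v,w)$ and $(v',w')$,
\[
\ip{v}{v'}=\ip{\min(v,v')}{\max(v,v')}\le2\|\min(v,v')\|,
\]
and likewise for $w$. Hence $\beta^2\le\E\ip{v}{v'}\ip{w}{w'}\le4\sqrt{\mu_2}$. With $\kappa=\beta^4/64$, we get
\[
\mu_k\ge\mu_2(\mu_2/\mu_1)^{k-2}\ge4\kappa^k\qquad(k\ge2).
\]

Let $Z=t\hat v\hat w^T$ with $t=\frac\alpha2\kappa(2mn)^{-1/k}$. If $Z_{ij}>M_{ij}$, then all $k$ copies satisfy $v_iw_j>M_{ij}/t$. By Markov's inequality this has probability at most $(2t/\alpha)^k$; the probability is zero if $M_{ij}=0$. So $Z\le M$ fails with probability at most $\kappa^k/2$. Since $\|\hat v\|^2\|\hat w\|^2\le4$, the failures contribute at most $2\kappa^k$ to $\mu_k$. Some outcome therefore satisfies $Z\le M$ and
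\[
\|Z\|^2\ge t^2\kappa^k=\tfrac14\alpha^2\kappa^{k+2}(2mn)^{-2/k}.
\]
Take $k=\lceil\sqrt{\log(2mn)}\,\rceil+1$ and apply~\eqref{basic}.
\end{proof}

The power $1/2$ of the logarithm is correct throughout the range $0<\alpha<\theta_r$. To prove this, we leave an uncolored margin between the color classes.

We use Maurey's inequality~\cite{Mau}: if $g$ is a standard Gaussian vector in $\R^h$ and $S$ has positive measure, then $\E\exp(\mathrm{dist}(g,S)^2/4)\le1/\Pr(g\in S)$. Applying the normal distribution function to each coordinate is a $1$-Lipschitz map sending $g$ to a uniform point of the unit cube. Hence measurable subsets $S,S'$ of a unit cube satisfy
\begin{equation}\label{conc}
\mathrm{vol}(S)\,\mathrm{vol}(S')\le\exp\big(-\mathrm{dist}(S,S')^2/4\big).
\end{equation}

\begin{theorem}\label{gauss}
For every $r\ge1$ and $0<\alpha<\theta_r$, there is $c>0$ such that, for all large $n$, some $M\in\R_+^{n\times n}$ satisfies
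\[
\bar\rho_r(M)\ge\alpha\qquad\text{and}\qquad\rho_R(M)\le R\exp\Big(-c\sqrt{\frac{\log n}{\log\log n}}\Big)\quad\text{for all }R\ge1 .
\]
\end{theorem}
\begin{proof}
Let $\nu$ be the centered normal law of variance $1/12$. Choose disjoint compact intervals $T_1,\dots,T_q$, each of measure so close to $1/q$ that
\begin{equation}\label{intervals}
\sum_{(k,l)\in\mathcal C}\nu(T_k)\nu(T_l)>\alpha .
\end{equation}
Let $\gamma>0$ be the least distance between two of them.

Divide $[-\frac12,\frac12]^h$ into $h^h$ cubes of side $1/h$, and index the rows and the columns by their centers. For a standard Gaussian vector $g$, give the center $x$ color $k$ if $\ip gx/\sqrt h\in T_k$. Let $M$ be the expected matrix of this coloring.

For independent uniform centers $x$ and $y$, the Gram matrix of $x/\sqrt h$ and $y/\sqrt h$ tends to $I/12$ in probability as $h\to\infty$, by Chebyshev's inequality. So the law of $(\ip gx,\ip gy)/\sqrt h$ converges to $\nu\otimes\nu$. By~\eqref{intervals}, the average entry of $M$ is at least $\alpha$ for large $h$.

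Two centers can have different colors only if $|\ip{g}{x-y}|\ge\gamma\sqrt h$. The Gaussian tail bound gives
\[
\|x-y\|\le2h^{1/4}\quad\Rightarrow\quad M_{xy}\le\delta:=2e^{-\gamma^2\sqrt h/8}.
\]
Suppose that all entries of a submatrix $\mathcal I\times\mathcal J$ exceed $\delta$. The small cubes have diameter at most one, so the unions of the cubes centered in $\mathcal I$ and in $\mathcal J$ are at distance at least $h^{1/4}$. By~\eqref{conc}, the submatrix contains a proportion at most $\eta:=e^{-\sqrt h/4}$ of the entries.

Lemma~\ref{noparts} now gives $\bar\rho_r(M)\ge\alpha$ and $\rho_R(M)\le Re^{-c'\sqrt h}$ for large $h$, with $c'>0$ depending only on $r$ and $\alpha$. Given a large $n$, take the largest $h$ with $h^h\le n$, so that $h\ge\log n/(2\log\log n)$. Pad $M$ with zero rows and columns. This changes neither $p_R$ nor, by Lemma~\ref{mix}, $d_r$.
\end{proof}

\section{The approximation error}\label{error}

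\subsection{Restoring feasibility}

An approximation can be turned into an underapproximation at a cost controlled by the nuclear norm of its residual. The scalar inequality behind this is the two-term case of Acz\'el's reverse Cauchy--Schwarz inequality.

\begin{lemma}\label{round}
Let $Y\ge0$, let $X_1,\dots,X_r\in\X_1$, and put $\tau=\|Y-\sum_kX_k\|_*$. There are $Z_1,\dots,Z_r\in\X_1$ such that
\[
\sum_kZ_k\le Y,\qquad Z_k\le X_k,\qquad\|Z_k\|\ge(\|X_k\|-\tau)_+ .
\]
\end{lemma}
\begin{proof}
The singular value decomposition gives $Y-\sum_kX_k=FG^T$ with $\|F\|^2=\|G\|^2=\tau$. Let $s_i$ and $t_j$ be the norms of the rows of $F$ and $G$. Then $\|s\|^2=\|t\|^2=\tau$ and
\begin{equation}\label{lower}
Y_{ij}\ge\Big(\sum_k(X_k)_{ij}-s_it_j\Big)_+\ge\sum_k\big((X_k)_{ij}-s_it_j\big)_+ .
\end{equation}
Fix $k$, and write $X_k=ab^T$ with $a,b\ge0$ and $\|a\|^2=\|b\|^2=\|X_k\|$. Define $Z_k=vw^T\le X_k$ by
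\[
v_i=\sqrt{(a_i^2-s_i^2)_+},\qquad w_j=\sqrt{(b_j^2-t_j^2)_+}.
\]
If $v_iw_j>0$, then $a_ib_j>s_it_j$ and
\[
(a_ib_j-s_it_j)^2-v_i^2w_j^2=(a_it_j-b_js_i)^2\ge0 .
\]
So $v_iw_j\le(a_ib_j-s_it_j)_+$ in all cases, and~\eqref{lower} gives $\sum_kZ_k\le Y$. Finally, both $\|v\|^2$ and $\|w\|^2$ are at least $\|X_k\|-\tau$.
\end{proof}

\subsection{Rank one}

\begin{theorem}\label{two}
Every nonnegative matrix satisfies $p_1(M)\le2d_1(M)$. The constant $2$ cannot be replaced by a number smaller than $4/3$.
\end{theorem}
\begin{proof}
Let $X$ be an optimal mixture and $Y=\E X\le M$. Then
\[
d_1(M)=\|M-Y\|^2+\Delta,\qquad\Delta=\E\|X\|^2-\|Y\|^2 .
\]
Write $\|Y\|_2=\sigma$, $\|Y\|_*=\sigma+\tau$ and $\|Y\|^2=\sigma^2+\omega$, so that $\omega\le\tau\min(\sigma,\tau)$. Since $X$ has rank at most one, $\E\|X\|^2=\E\|X\|_*^2\ge\|Y\|_*^2$. Therefore
\[
\Delta\ge2\sigma\tau+\tau^2-\omega\ge2\sigma\tau .
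\]
By the Perron--Frobenius theorem, the leading term of the singular value decomposition of $Y$ can be chosen in $\X_1$. Lemma~\ref{round} turns it into $Z\in\X_1$ with $Z\le Y$ and $\|Z\|\ge(\sigma-\tau)_+$. By~\eqref{basic},
\[
\|Y-Z\|^2\le\sigma^2+\omega-(\sigma-\tau)_+^2\le2\sigma\tau\le\Delta ,
\]
where the middle inequality uses $\omega\le\tau^2$ if $\tau\le\sigma$, and $\omega\le\sigma\tau$ otherwise. Hence
\[
p_1(M)\le\big(\|M-Y\|+\sqrt\Delta\big)^2\le2d_1(M).
\]
For the last claim, Example~\ref{hamming} gives $d_1(M)\le\frac34\|M\|^2$ and $p_1(M)=(1-o(1))\|M\|^2$.
\end{proof}

\subsection{Higher ranks}

\begin{theorem}\label{root}
For every $r\ge1$ and every nonnegative matrix $M$, we have $p_r(M)\le25r^2\|M\|\sqrt{d_r(M)}$. Equivalently, $1-\rho_r(M)\le25r^2\sqrt{1-\bar\rho_r(M)}$.
\end{theorem}
\begin{proof}
Let $d=d_r(M)$, let $X$ be an optimal mixture and let $Y=\E X$. Some atom $X_0=X_1+\dots+X_r$, with $X_1,\dots,X_r\in\X_1$, has $\|M-X_0\|^2\le d$. As $X-X_0$ has rank at most $2r$,
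\[
\tau:=\|Y-X_0\|_*\le\sqrt{2r}\;\E\|X-X_0\|\le\sqrt{8rd}.
\]
Take $Z=\sum_{k=1}^rZ_k\le Y$ from Lemma~\ref{round}. By~\eqref{basic}, $\|X_k-Z_k\|^2\le2\tau\|X_k\|$. Since the $X_k$ are nonnegative, $\sum_{k=1}^r\|X_k\|\le\sqrt r\|X_0\|\le2\sqrt r\|M\|$. Hence
\[
\|X_0-Z\|^2\le r\sum_{k=1}^r\|X_k-Z_k\|^2\le8\sqrt2\,r^2\|M\|\sqrt d .
\]
It follows that $p_r(M)\le2d+16\sqrt2\,r^2\|M\|\sqrt d$, and we conclude with $d\le\|M\|\sqrt d$.
\end{proof}

The loss of a linear bound is unavoidable, already for the smallest matrices on which (NMU) is not trivial.

\begin{theorem}\label{small}
For every $r\ge2$, there are $c>0$ and nonnegative $(r+1)\times(r+1)$ matrices $M_s$, $0<s<1$, with norms bounded above and away from zero, such that
\begin{align*}
d_2(M_s)&\le s^6/2, & p_2(M_s)&\ge cs^4 &&\text{if } r=2,\\
d_r(M_s)&\le s^4/2, & p_r(M_s)&\ge cs^2 &&\text{if } r\ge3 .
\end{align*}
Thus $p_r/d_r$ is unbounded for every $r\ge2$, and the exponent $1/2$ in Theorem~\ref{root} is optimal for every $r\ge3$.
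\end{theorem}
\begin{proof}
For $r=2$, let $D=\mathrm{diag}(1,s,s^2)$ and $M_s=DAD$, where
\[
A=\frac{A_1+A_1^T}{2}=\begin{pmatrix}1&1&1\\1&1&1/2\\1&1/2&0\end{pmatrix},\qquad A_1=\begin{pmatrix}1&1&1\\1&1&0\\1&1&0\end{pmatrix}\in\X_2 .
\]
The even mixture of $DA_1D$ and $DA_1^TD$ gives $d_2(M_s)\le s^6/2$. A feasible matrix for (NMU) has the form $DBD$ with $0\le B\le A$ and $\det B=0$. Its squared error is at least
\[
s^4\sum_{i+j\le4}(A_{ij}-B_{ij})^2 .
\]
If this sum were zero, we would have $\det B=-(1-B_{23})(1-B_{32})\le-1/4$. The possible matrices $B$ form a compact set independent of $s$, so the sum has a positive minimum $c$.

For $r\ge3$, let
\[
L(t)=\begin{pmatrix}1&s\\s&ts^2\end{pmatrix},\qquad M_s=\mathrm{diag}\big(L(\tfrac12),L(\tfrac12),I_{r-3}\big).
\]
Since $L(1)$ has rank one, both $\mathrm{diag}(L(1),L(0),I_{r-3})$ and $\mathrm{diag}(L(0),L(1),I_{r-3})$ belong to $\X_r$. Their even mixture gives $d_r(M_s)\le s^4/2$.

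A feasible matrix for (NMU) is block diagonal and singular, so one of its blocks is singular. If it is the last block, the squared error is at least one. Otherwise it is a block $0\le Z\le L(\frac12)$ with $Z_{12}Z_{21}=Z_{11}Z_{22}\le s^2/2$. One of $Z_{12}$ and $Z_{21}$ is then at most $s/\sqrt2$, and the squared error is at least $(1-1/\sqrt2)^2s^2$.
\end{proof}

\section{Conclusion}

The Lagrangian dual of NMU replaces one underapproximation by a random factorization that lies below the data on average. We have determined exactly when a prediction of this relaxation forces a true underapproximation explaining a fraction of the data independent of its size: the predicted fraction must exceed $1/4$ at rank one, and $1-1/r$ at rank $r\ge2$. In terms of error, the rank-one relaxation, which underlies each step of recursive NMU, is always accurate within a factor of two. The relaxation underlying global NMU has no such guarantee. These statements concern the exact dual value, and not the iterates of a particular algorithm.

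Three quantitative questions remain open. The best constant in Theorem~\ref{two} lies between $4/3$ and $2$. The best exponent in Theorem~\ref{root} for $r=2$ lies between $1/2$ and $2/3$. Finally, the exponents in Theorems~\ref{drc} and~\ref{gauss} differ by a factor of order $\sqrt{\log\log n}$.

\end{document}
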